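# Beating the Goemans–Williamson Ratio for Maximum Cut in Almost-Linear Time, and a Time–Approximation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let α = .87856… be the Goemans–Williamson constant. We give a randomized algorithm that takes any graph with $n$ vertices, $m$ edges and non-negative weights, and finds a cut of expected weight at least $\alpha+2^{-O(\sqrt{\log n})}$ times the maximum. It uses $O(m)+n^{1+o(1)}$ arithmetic operations. The published margins over α known to us for general graphs are polynomially small, and earlier nearly-linear-time algorithms guarantee only α − ε. We also show that, for every $K\ge2$, an expected ratio of $\alpha+2^{-O(\sqrt{\log K})}$ can be reached in time $2^{n/K}n^{O(1)}$. For small ε this gives ratio α + ε in time $2^{\epsilon^{\Omega(\log(1/\epsilon))}n}n^{O(1)}$. Both results come from an inequality about closed walks in a graph whose vertices are unit vectors.

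## Introduction

An instance of the maximum cut problem (MAX CUT) is a graph $G=(V,E)$ with $n$ vertices, $m$ edges and weights $w_{ij}\ge0$. The task is to split $V$ in two so that the edges between the parts weigh as much as possible. We write $Z^*_{MC}$ for the optimum and $W_{tot}$ for the total weight. Goemans and Williamson [9] rounded a semidefinite relaxation with a random hyperplane and obtained expected weight at least $\alpha Z^*_{MC}$, up to the accuracy of the solver, where

$$\alpha=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta}=.87856\ldots$$

For fixed ε, the ratio α − ε can be reached in nearly-linear time [2, 21].

The constant α is not expected to improve. It is the integrality ratio of the relaxation [8], and any larger constant is NP-hard to achieve under the Unique Games Conjecture [12, 15]. A recent preprint [16] claims this hardness without the conjecture. It remains to ask by how much α can be exceeded as a function of $n$, and at what cost in time.

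Earlier improvements depend on the degree or on the dimension. For maximum degree Δ, Feige, Karpinski and Langberg [7] gained $\Omega(\Delta^{-4})$ on unweighted graphs by moving vertices after the rounding. Hsieh and Kothari [11] raised the gain to $\Omega(1/(\Delta^2\log\Delta))$, and Buhai et al. [5] to $\Omega(1/(\Delta\log\Delta))$. On general graphs the last bound is $\Omega(1/(n\log n))$. Chang, Ghoshal and Lee [6] gain $2^{-O(d)}$ from a $d$-dimensional solution that satisfies the triangle inequalities.

We obtain a margin of $2^{-O(\sqrt{\log n})}$, in expectation, on every graph with non-negative weights. Asymptotically this exceeds every inverse polynomial, and the algorithm needs only an almost-linear number of arithmetic operations.

More time buys a larger margin. In time $2^{n/K}n^{O(1)}$ the expected margin becomes $2^{-O(\sqrt{\log K})}$. Manurangsi and Trevisan [14] proved trade-offs of this kind for vertex cover and several minimization problems on cuts. They listed (α + ε)-approximation of MAX CUT among the problems for which one would like to do better than limited brute force. Our trade-off does so: the coefficient of $n$ in the exponent tends to zero faster than every power of ε.

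The rounding follows [7] in improving a hyperplane cut along the edges where the analysis of [9] is nearly tight. The use of the arcsine series comes from [11], its reading in terms of tensor moments and dimension from [6], and the idea of moving all vertices softly and at once from [5]. The new ingredients are two opposing statements about the vectors of the neighbors of a vertex. If local moves gain little, then constraints of degree four prevent much of their mass from lying in a subspace of small dimension (Lemma 2.5). On the other hand, a graph on $n$ vertices forces more than this much mass, on average, into a subspace of dimension $2^{O(\sqrt{\log n})}$ (Theorem 2.6). The second statement uses traces of high powers of the adjacency matrix, in the spirit of Arora, Barak and Steurer [1].

Section 1 gives the algorithm and Section 2 analyzes it. Section 3 proves the closed-walk inequality. Section 4 solves the relaxation in almost-linear time, Section 5 examines the quality of the analysis, and Section 6 proves the trade-off. Section 7 lists open problems.

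## 1 The Randomized Approximation Algorithm

Logarithms are to base 2, and $n\ge2$. Running times count real arithmetic operations and draws of uniform or normal variables at unit cost. We prove the following two theorems, in which $C$ is an absolute constant.

**Theorem 1.1** There is a randomized algorithm for MAX CUT with non-negative weights that runs in time $O(m)+n\,2^{O(\sqrt{\log n})}$ and returns a cut of expected weight at least $(\alpha+2^{-C\sqrt{\log n}})Z^*_{MC}$.

**Theorem 1.2** For every $K\ge2$, possibly depending on $n$, there is a randomized algorithm for MAX CUT with non-negative weights that runs in time $2^{n/K}n^{O(1)}$ and returns a cut of expected weight at least $(\alpha+2^{-C\sqrt{\log K}})Z^*_{MC}$.

Our relaxation uses a small part of the sum-of-squares hierarchy [13]. Polynomials in variables $y_j$ are always reduced by the rule $y_j^2=1$. A *pseudo-expectation of degree* $2k$ is a linear functional $L$ on polynomials of degree at most $2k$, with $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le k$. On such $f$, the expression $\|f\|_L=L(f^2)^{1/2}$ is a seminorm, and it equals 1 on every monomial.

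The *star* $S_i$ consists of $i$ and its neighbors. Let $\mathcal K_i$ be the convex set of matrices $(L(y_jy_l))_{j,l\in S_i}$, where $L$ ranges over the pseudo-expectations of degree 4 in the variables of $S_i$. The relaxation is

$$(P^*)\qquad\begin{array}{ll}\text{Maximize}& Z=\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\[2pt] \text{subject to:}&(v_j\cdot v_l)_{j,l\in S_i}\in\mathcal K_i\qquad\forall i\in V.\end{array}$$

Feasible vectors have unit length. Every cut gives a feasible solution whose value is its weight.

The rounding depends on an interval $[\rho_-,\rho_+]\subset(\frac12,1)$. Define $\kappa>0$ and δ by

$$\kappa^2=\frac{1-\rho_-}{1+\rho_-},\qquad 3\delta=\rho_--\rho_+^2-(1-\rho_+^2)\kappa^2.\tag{1}$$

The interval is *admissible* if $\delta>0$. Unless we say otherwise it is $[.68,.70]$, for which $3\delta>.09$.

An edge is *critical* if $\rho_{ij}=-v_i\cdot v_j$ lies in the interval. Let $W_1$ be the weight of the critical edges. Put $\mu_{ij}=w_{ij}/(2W_1)$ for critical edges and $\mu_{ij}=0$ otherwise. If $W_1>0$, then μ is a symmetric probability distribution on ordered pairs. Put $d_i=\sum_j\mu_{ij}$ and $P_{ij}=\mu_{ij}/d_i$, with $P_{ij}=0$ when $d_i=0$. We round a feasible solution as follows.

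1. Draw a standard normal vector $g$ and set $s_i=\operatorname{sgn}(g\cdot v_i)$.
2. Let $t_i=\max(0,\,s_i\sum_jP_{ij}s_j)$. Independently for each $i$, set $s_i'=-s_i$ with probability $t_i/2$, and $s_i'=s_i$ otherwise.
3. Return the heavier of the cuts $s$ and $s'$.

We denote the weight of the returned cut by $W$.

## 2 Analysis of the Algorithm

One definition lets us treat both theorems together. Let $1\le q\le n$. Unit vectors $v_i$ are *$q$-spread* for a probability vector $d$ if there is a unit vector $v_0$ with

$$\sum_{i,j}d_id_j\big(v_i\cdot v_j-(v_0\cdot v_i)(v_0\cdot v_j)\big)^2\le\frac1q.$$

The expression being squared is the inner product of the components of $v_i$ and $v_j$ orthogonal to $v_0$. Hence all unit vectors are 1-spread. Let $\bar d_i=\sum_jw_{ij}/(2W_{tot})$. Our main theorem strengthens the inequality $E[W]\ge\alpha Z$ of [9, Theorem 2.3].

**Theorem 2.1** There is an absolute constant $C$ such that every feasible solution of $(P^*)$, of value $Z$, satisfies

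$$E[W]\ge\big(\alpha+2^{-C\sqrt{\log 2n}}\big)Z.$$

If the solution is $q$-spread for $\bar d$ and $Z\ge W_{tot}/4$, then $\log2n$ may be replaced by $\log(2n/q)$.

We derive it from a statement about critical edges.

**Theorem 2.2** For each admissible interval there is a constant $C$ with the following property. If a feasible solution has $W_1>0$ and is $q$-spread for $d$, then in expectation $s'$ cuts at least $2^{-C\sqrt{\log(2n/q)}}\,W_1$ more critical weight than $s$.

*Proof of Theorem 2.1.* Write $Z=Z_1+Z_2$, where $Z_1\le W_1$ is the contribution of the critical edges. The cut $s$ separates $i$ and $j$ with probability $\arccos(v_i\cdot v_j)/\pi$ [9, Lemma 2.2]. The function defining α tends to infinity at 0. Its only minimizer is $\theta=2.3311\ldots$, where $-\cos\theta=.6891\ldots$. So there is a constant $\alpha'>\alpha$ such that $s$ has expected weight at least

$$\alpha Z+(\alpha'-\alpha)Z_2.\tag{2}$$

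We may therefore assume $Z_2<Z/2$. Under the hypotheses of the second claim this gives $W_1\ge W_{tot}/8$, so $d_i\le8\bar d_i$ and the vectors are $\max(1,q/64)$-spread for $d$. For either claim, Theorem 2.2 now gives a gain $\gamma W_1$ with γ of the required order. We may take $\gamma\le1-\alpha$. The expected weight of $s'$ is then at least

$$(\alpha+\gamma)Z_1\ge(\alpha+\gamma)Z-Z_2.$$

Use this bound if $Z_2\le\gamma Z/2$, and (2) otherwise. ∎

Theorem 2.2 rests on three lemmas and one geometric theorem. Below, $c_1,c_2,\ldots$ are positive constants that depend only on the interval. Vertices with $d_i=0$ play no role.

**Lemma 2.3** Given $s$, step 2 increases the expected critical weight in the cut by at least $\frac12W_1\sum_id_it_i^2$.

*Proof.* A cut $y\in\{-1,1\}^V$ has critical weight $\frac12W_1(1-\sum_{i,j}\mu_{ij}y_iy_j)$. The $s_i'$ are independent with means $s_i(1-t_i)$. Therefore

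$$\sum_{i,j}\mu_{ij}\big(E[s_i's_j']-s_is_j\big)=-2\sum_id_it_i^2+\sum_{i,j}\mu_{ij}s_is_jt_it_j\le-\sum_id_it_i^2,$$

where the last step uses $t_it_j\le(t_i^2+t_j^2)/2$. ∎

For a critical edge, write $-v_j=\rho_{ij}v_i+\sigma_{ij}u_{ij}$, where $\sigma_{ij}=(1-\rho_{ij}^2)^{1/2}$ and $u_{ij}$ is a unit vector orthogonal to $v_i$. Define

$$\Sigma_i=\sum_jP_{ij}u_{ij}u_{ij}^T,\qquad T_i=\sum_jP_{ij}u_{ij}^{\otimes3}.$$

Tensors carry the Euclidean norm, so $\|T_i\|\le1$.

**Lemma 2.4** $E[t_i]\ge c_1\|T_i\|^4$.

*Proof.* Let $z=g\cdot v_i$ and $U=\sum_jP_{ij}\operatorname{sgn}(g\cdot u_{ij})$. The variable $U$ is symmetric, independent of $z$, and at most 1 in absolute value. By the formula for the separation probability,

$$E|U|\ge E[U^2]=\frac2\pi\sum_{j,l}P_{ij}P_{il}\arcsin(u_{ij}\cdot u_{il})\ge\frac{\|T_i\|^2}{3\pi}.$$

For the last step, expand $\arcsin x=x+x^3/6+\cdots$. All coefficients are non-negative, and the power $x^k$ contributes $\|\sum_jP_{ij}u_{ij}^{\otimes k}\|^2\ge0$. We keep only the cubic term.

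Let $c_2=\rho_+/(1-\rho_+^2)^{1/2}>\frac12$. Given $z$, the signs $-s_j$ and $\operatorname{sgn}(g\cdot u_{ij})$ differ only if the standard normal variable $g\cdot u_{ij}$ falls in an interval of length at most $c_2|z|$. This has probability at most $c_2|z|/2$. Hence

$$E[t_i\mid z]\ge E[\max(0,-s_iU)\mid z]-c_2|z|\ge\frac{\|T_i\|^2}{6\pi}-c_2|z|.$$

Put $\theta=\|T_i\|^2/(12\pi c_2)\le1$. The event $|z|\le\theta$ has probability at least $\theta/3$, and on it the right-hand side is at least $\|T_i\|^2/(12\pi)$. Since $t_i\ge0$, the lemma follows. ∎

The next lemma is the only place where the constraints of $(P^*)$ are used.

**Lemma 2.5** Let $\lambda>0$. Let $\Pi_i$ be the orthogonal projection onto the span of $v_i$ and the eigenvectors of $\Sigma_i$ with eigenvalue greater than λ. Then

$$\sum_jP_{ij}\|\Pi_iv_j\|^2\le\rho_--3\delta+c_3\|T_i\|/\lambda^2.$$

*Proof.* Fix $i$, write $u_j=u_{ij}$, and let $L$ be a pseudo-expectation that certifies the constraint on $S_i$. For each critical neighbor $j$ put

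$$\xi_j=(-y_iy_j-\rho_{ij})/\sigma_{ij}.$$

Then $L(\xi_j)=0$ and $L(\xi_j\xi_l)=u_j\cdot u_l$. Note that a product of two polynomials in the span of 1 and the monomials $y_iy_l$ has degree at most 2.

Let $e_1,\ldots,e_k$ be orthonormal eigenvectors of $\Sigma_i$ for the eigenvalues $\lambda_1,\ldots,\lambda_k$ that exceed λ. Since $\Sigma_i$ has trace 1, we have $k\le1/\lambda$. We also have $e_b=\lambda_b^{-1}\sum_jP_{ij}(u_j\cdot e_b)u_j$. The polynomials corresponding to $e_b$ and $\Pi_iu_j$ are thus

$$\chi_b=\lambda_b^{-1}\sum_jP_{ij}(u_j\cdot e_b)\xi_j,\qquad f_j=\sum_b(u_j\cdot e_b)\chi_b.$$

With $\omega_j=\|\Pi_iu_j\|^2$, they satisfy $L(f_j)=0$ and $L(f_j^2)=L(\xi_jf_j)=\omega_j$.

Because $(1-\rho_{ij})/\sigma_{ij}\le\kappa$, the polynomial $\kappa-\xi_j$ is a non-negative constant plus $(1+y_iy_j)^2/(2\sigma_{ij})$. So $(\kappa-\xi_j)(\kappa+f_j)^2$ is a sum of squares of polynomials of degree at most 2. Applying $L$ gives

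$$0\le\kappa^3-\kappa\omega_j-L(\xi_jf_j^2).\tag{3}$$

We now bound the average of the last term. It equals

$$\sum_jP_{ij}L(\xi_jf_j^2)=\sum_{b,b'}L(\chi_b\chi_{b'}\zeta_{bb'}),\qquad\text{where }\ \zeta_{bb'}=\sum_jP_{ij}(u_j\cdot e_b)(u_j\cdot e_{b'})\xi_j.$$

Here $\|\zeta_{bb'}\|_L$ is the length of the vector obtained by contracting $T_i$ with $e_b\otimes e_{b'}$. Hence $\sum_{b,b'}\|\zeta_{bb'}\|_L^2\le\|T_i\|^2$.

The absolute values of the coefficients of $\xi_j$ sum to at most $c_4=2/(1-\rho_+^2)^{1/2}$. Since $\sum_jP_{ij}|u_j\cdot e_b|\le\lambda_b^{1/2}$, the corresponding sum for $\chi_b$ is at most $c_4\lambda^{-1/2}$. It follows that $\|\chi_b\chi_{b'}\|_L\le c_4^2/\lambda$. By Cauchy–Schwarz,

$$\Big|\sum_jP_{ij}L(\xi_jf_j^2)\Big|\le\frac{c_4^2}{\lambda}\,k\,\|T_i\|\le\frac{c_4^2\|T_i\|}{\lambda^2}.$$

Averaging (3) now yields $\sum_jP_{ij}\omega_j\le\kappa^2+c_4^2\|T_i\|/(\kappa\lambda^2)$. Finally,

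$$\|\Pi_iv_j\|^2=\rho_{ij}^2+(1-\rho_{ij}^2)\omega_j\le\rho_+^2+(1-\rho_+^2)\omega_j,$$

and (1) completes the proof. ∎

The opposing estimate holds for arbitrary unit vectors. We prove it in Section 3.

**Theorem 2.6** Let μ be a symmetric probability distribution on ordered pairs of $n$ vertices, with $d$ and $P$ defined from it as above. Let the unit vectors $v_i$ be $q$-spread for $d$. Let $\Pi_i$ be any orthogonal projections, put $r_{ij}=v_j-\Pi_iv_j$, and suppose that

$$\sum_jP_{ij}r_{ij}r_{ij}^T\preceq\lambda I\qquad\text{for all }i.\tag{4}$$

Let $\delta>0$, and let $F$ be the set of pairs with

$$|v_i\cdot v_j|\ge\tfrac12\big(\|\Pi_iv_j\|^2+\|\Pi_jv_i\|^2\big)+\delta.\tag{5}$$

If $\mu(F)\ge\delta$, then $\lambda\ge(\delta/2)^{p+2}(q/n)^{2/p}$ for every even $p\ge4$.

*Proof of Theorem 2.2.* Let $p$ be the least even integer with $p\ge\sqrt{\log(2n/q)}+3$, and set

$$\lambda=\tfrac12(\delta/2)^{p+2}(q/n)^{2/p}=2^{-O(\sqrt{\log(2n/q)})}.$$

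Take the projections of Lemma 2.5. On critical edges $r_{ij}=-\sigma_{ij}(I-\Pi_i)u_{ij}$, so (4) holds. Theorem 2.6 then forces $\mu(F)<\delta$. By the symmetry of μ,

$$\sum_{i,j}\mu_{ij}\|\Pi_iv_j\|^2\ge(1-\delta)(\rho_--\delta)\ge\rho_--2\delta.$$

Comparing with Lemma 2.5, we get $\sum_id_i\|T_i\|\ge\delta\lambda^2/c_3$. Lemma 2.4 and Jensen's inequality give

$$\sum_id_iE[t_i^2]\ge c_1^2\sum_id_i\|T_i\|^8\ge c_5\lambda^{16}.$$

Lemma 2.3 finishes the proof. ∎

### 2.1 Large cuts

Let $h(t)=\arccos(1-2t)/\pi$, and let $t^*=.8445\ldots$ minimize $h(t)/t$. For $A\ge t^*$, a random hyperplane turns a solution of value $AW_{tot}$ into a cut of expected weight at least $h(A)W_{tot}$ [9, Theorem 2.6]. This bound also improves.

**Theorem 2.7** For each fixed $A\in(t^*,1)$ there are an admissible interval and a constant $C_A$ such that every feasible solution of $(P^*)$ with $Z\ge AW_{tot}$ satisfies

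$$E[W]\ge\big(h(A)+2^{-C_A\sqrt{\log2n}}\big)W_{tot}.$$

*Proof.* When $\rho_-=\rho_+=\rho$, formula (1) reads $3\delta=(1-\rho)(2\rho-1)$. So a short interval centered at $2A-1$ is admissible.

Let $\ell$ be the tangent to $h$ at $A$. Since $h$ is strictly convex on $[\frac12,1]$, it exceeds $\ell$ there except at $A$. The slope of $\ell$ is greater than $h'(t^*)=\alpha$, so for $t\le t^*$ we also have $\ell(t)<\alpha t\le h(t)$. Thus $h-\ell$ is at least some constant $c>0$ at the value $(1-v_i\cdot v_j)/2$ of every non-critical edge.

Scale so that $W_{tot}=1$, and put $\beta=1-W_1$. The cut $s$ has expected weight at least $\ell(Z)+c\beta\ge h(A)+c\beta$. If $\gamma W_1$ is the gain in Theorem 2.2 with $q=1$, then $s'$ has expected weight at least $h(A)-\beta+\gamma(1-\beta)$. Use the first bound if $\beta\ge\gamma/4$, and the second otherwise. ∎

### 2.2 Negative edge weights

For weights of both signs, let $W_-$ be the sum of the negative weights and let $\varepsilon_{ij}=\operatorname{sgn}w_{ij}$. The weight of a cut $y$, minus $W_-$, equals $\frac12\sum_{i<j}|w_{ij}|(1-\varepsilon_{ij}y_iy_j)$.

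Use $|w_{ij}|$ as the weights. In the definitions and lemmas concerning a vertex $i$, multiply $v_j$, $y_j$ and $s_j$ by $\varepsilon_{ij}$. Lemmas 2.3–2.5 keep their proofs, and conditions (4) and (5) do not see these signs. In Sections 4 and 6, each edge simply carries its sign into the objective. Theorems 1.1 and 1.2 therefore hold for arbitrary weights once $W_-$ is subtracted from both $E[W]$ and $Z^*_{MC}$, which is the convention of [9, Theorem 2.7].

## 3 Closed Walks

We prove Theorem 2.6. Define symmetric matrices $B$ and $B'$ by

$$B_{ij}=\sqrt{P_{ij}P_{ji}},\qquad B'_{ij}=\varsigma_{ij}B_{ij},\qquad\text{where }\ \varsigma_{ij}=\operatorname{sgn}(v_i\cdot v_j),$$

for $(i,j)\in F$, with all other entries zero. Since $B\ge0$ entrywise, expanding the trace over closed walks gives $\operatorname{Tr}B'^k\le\operatorname{Tr}B^k$ for all $k$. We need two lemmas, both under the hypotheses of the theorem.

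**Lemma 3.1** $\ \lambda\operatorname{Tr}B^{p-2}\ge(\delta/2)^{p-2}\operatorname{Tr}B^p$.

**Lemma 3.2** If $\lambda\le\delta^4/16$, then $\operatorname{Tr}B^p\ge q\,(\delta^2/2)^p$.

These imply the theorem. If $\lambda>\delta^4/16$ there is nothing to prove. Otherwise, Hölder's inequality gives $\operatorname{Tr}B^{p-2}\le n^{2/p}(\operatorname{Tr}B^p)^{1-2/p}$, and so

$$\lambda\ge(\delta/2)^{p-2}\Big(\frac{\operatorname{Tr}B^p}{n}\Big)^{2/p}\ge(\delta/2)^{p+2}(q/n)^{2/p}.$$

The idea of the first lemma is to follow the residual $r_{ij}$ around a random closed walk of length $p$. Condition (5) makes it correlate with the next vertex of the walk. By log-convexity, this correlation decays at most exponentially along the walk. When the walk returns to $i$, condition (4) says that very little of it can remain.

*Proof of Lemma 3.1.* Let $\mathcal T=\operatorname{Tr}B^p>0$ and $\eta=\lambda\operatorname{Tr}B^{p-2}/\mathcal T$. We may assume $\eta\le1$, and we must show that $\delta\le2\eta^{1/(p-2)}$.

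By (4), the matrix with columns $\sqrt{P_{ij}}\,r_{ij}$ (for fixed $i$) has operator norm at most $\sqrt\lambda$. Hence for all $f\in\mathbb R^n$,

$$\sum_i\Big\|\sum_jB_{ij}f(j)r_{ij}\Big\|^2\le\lambda\sum_{i,j}P_{ji}f(j)^2\le\lambda\|f\|^2.\tag{6}$$

The same bound holds with $B'$ in place of $B$.

Choose a triple $(i,j,l)$ with probability $B_{ij}B_{jl}(B^{p-2})_{li}/\mathcal T$. The pair $(i,j)$ has the symmetric law $B_{ij}(B^{p-1})_{ij}/\mathcal T$, which is supported on $F$. The pair $(j,l)$ has the same law. Consider the identity

$$v_j\cdot v_l-\Pi_iv_j\cdot\Pi_jv_l=\Pi_iv_j\cdot r_{jl}+r_{ij}\cdot v_l.$$

Multiply it by $\varsigma_{jl}$ and take expectations. Since $|\Pi_iv_j\cdot\Pi_jv_l|\le\frac12(\|\Pi_iv_j\|^2+\|\Pi_jv_l\|^2)$, condition (5) yields

$$\delta\le I_1+I_2,\qquad I_1=E[\varsigma_{jl}\,\Pi_iv_j\cdot r_{jl}],\qquad I_2=E[\varsigma_{jl}\,r_{ij}\cdot v_l].\tag{7}$$

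Let $\phi_a$ and $\psi_b$ be orthonormal eigenbases of $B$ and $B'$, with eigenvalues $\theta_a$ and $\nu_b$ respectively.

*The first term.* For vector-valued functions $x,x'$ on ordered pairs, put

$$[x,x']=E[x_{ji}\cdot x'_{jl}]=\frac1{\mathcal T}\sum_a\theta_a^{p-2}\sum_j\Big(\sum_iB_{ji}\phi_a(i)x_{ji}\Big)\cdot\Big(\sum_lB_{jl}\phi_a(l)x'_{jl}\Big).$$

This form is positive semidefinite because $p$ is even. If all $\|x_{ji}\|\le1$, then $[x,x]\le1$. Take $x_{ji}=\Pi_iv_j$ and $x'_{jl}=\varsigma_{jl}r_{jl}$. Inequality (6) for $B'$ gives $[x',x']\le\eta$. Hence $|I_1|=|[x,x']|\le\sqrt\eta$.

*The second term.* Expanding $B^{p-2}$ and $B'$ in their eigenbases gives

$$I_2=\frac1{\mathcal T}\sum_{a,b}\theta_a^{p-2}\nu_b\,R_{ab}\cdot V_{ab},$$

where

$$R_{ab}=\sum_{i,j}\phi_a(i)B_{ij}\psi_b(j)r_{ij},\qquad V_{ab}=\sum_l\phi_a(l)\psi_b(l)v_l.$$

For even $t$ with $0\le t\le p-2$, define

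$$J(t)=\frac1{\mathcal T}\sum_{a,b}\theta_a^{p-2-t}\nu_b^{\,t}\|R_{ab}\|^2.$$

By Parseval's identity, $\sum_b\|V_{ab}\|^2=1$ for each $a$. Write $\theta_a^{p-2}\nu_b=\theta_a^{p/2}\cdot\theta_a^{p/2-2}\nu_b$. Then Cauchy–Schwarz gives $I_2^2\le J(2)$.

We can bound $J$ at both ends of its range. Parseval's identity in $b$ shows that $J(0)=[x,x]$ for $x_{ji}=r_{ij}$, so $J(0)\le1$. Parseval's identity in $a$, together with (6), shows that

$$J(p-2)=\frac1{\mathcal T}\sum_b\nu_b^{p-2}\sum_i\Big\|\sum_jB_{ij}\psi_b(j)r_{ij}\Big\|^2\le\frac{\lambda\operatorname{Tr}B'^{\,p-2}}{\mathcal T}\le\eta.$$

By Hölder's inequality,

$$J(2)\le J(0)^{1-2/(p-2)}J(p-2)^{2/(p-2)}\le\eta^{2/(p-2)}.$$

Now (7) gives $\delta\le\sqrt\eta+\eta^{1/(p-2)}\le2\eta^{1/(p-2)}$. ∎

The second lemma is a version of the relation between local and global correlation found by Barak, Raghavendra and Steurer [4].

*Proof of Lemma 3.2.* Let $v_0$ be the vector in the definition of $q$-spread. Put $b_j=v_0\cdot v_j$ and $Y_{ij}=\sqrt{d_id_j}\,(v_i\cdot v_j-b_ib_j)$. The matrix $Y$ is positive semidefinite, with $\operatorname{Tr}Y\le1$ and $\operatorname{Tr}Y^2\le1/q$. By interpolation, the $\ell_{p/(p-1)}$ norm of its eigenvalues is at most $q^{-1/p}$. Hölder's inequality for Schatten norms gives

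$$\operatorname{Tr}(B'Y)\le(\operatorname{Tr}B'^p)^{1/p}q^{-1/p}\le(\operatorname{Tr}B^p/q)^{1/p}.$$

For a lower bound, note that $b_j$ and $v_0\cdot\Pi_iv_j$ lie in $[-1,1]$ and differ by $v_0\cdot r_{ij}$. Thus $b_j^2\le\|\Pi_iv_j\|^2+2|v_0\cdot r_{ij}|$. By (4), $\sum_{i,j}\mu_{ij}|v_0\cdot r_{ij}|\le\sqrt\lambda$. Using the symmetry of $F$ and then (5),

$$\operatorname{Tr}(B'Y)\ge\sum_{(i,j)\in F}\mu_{ij}\big(|v_i\cdot v_j|-b_j^2\big)\ge\delta\mu(F)-2\sqrt\lambda\ge\delta^2/2.\qquad∎$$

## 4 Solving the Relaxation

We now prove Theorem 1.1. The margin in Theorem 2.1 is large enough to absorb errors of size $n^{-o(1)}$, and this lets us combine three known techniques. They are Trevisan's degree reduction [20], the repair of nearly feasible solutions by smoothing [17, 19], and the matrix multiplicative weights method of Arora and Kale [2]. Fix $0<\epsilon\le1/44$. In this section all values are fractions of the total weight, and opt denotes the value of a maximum cut.

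**Lemma 4.1** In time $O(m)+n\,(\epsilon^{-1}\log n)^{O(1)}$ one can sample an unweighted multigraph $H$ on at most $2n$ vertices such that the following hold with probability at least $1-2\epsilon$.

(i) All degrees are at most $D=\lceil30\epsilon^{-3}+\log2n\rceil$.

(ii) $\mathrm{opt}(H)\ge\mathrm{opt}(G)-\epsilon$.

(iii) Any cut of $H$ can be turned in time $O(n)$ into a random cut of $G$ whose expected value is smaller by at most ε.

*Proof.* Discard isolated vertices and make $\lceil n\bar d_i\rceil$ copies of vertex $i$. Draw $M=\lceil2n\epsilon^{-3}\rceil$ independent edges of $G$ in proportion to their weights, and attach each end to a uniformly random copy.

Given a cut of the copies, let each vertex of $G$ follow one of its copies, chosen at random. The expected value of the result equals the probability that one sampled edge is cut. By Hoeffding's inequality, this is within ε of the value in $H$ for all cuts at once, except with probability $2\cdot4^ne^{-2\epsilon^2M}\le\epsilon$. This proves (ii) and (iii).

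Each degree is binomial with mean at most $2M/n\le D/6$, so it exceeds $D$ with probability at most $2^{-D}$. A union bound proves (i). ∎

Let $H$ have $N$ non-isolated vertices, so that $N\le2M$. We ignore the others. For a symmetric $N\times N$ matrix $X$, let $\mathrm{err}_i(X)$ be the entrywise $\ell_1$ distance from the submatrix $X[S_i]$ to $\mathcal K_i$, with stars taken in $H$. Put $\theta=\epsilon/(D+1)^2$ and $Q=3(D+1)^2/\theta$, and define the concave function

$$\Phi(X)=\frac1{2M}\sum_{jl\in E(H)}(1-X_{jl})-\frac QN\sum_i\mathrm{err}_i(X).$$

The moment vectors of pseudo-expectations on a star form a convex body of dimension $D^{O(1)}$. It has an efficient separation oracle, lies in a cube of side 2, and contains a ball of radius $D^{-O(1)}$. So the ellipsoid method [10] computes $\mathrm{err}_i$, and a dual solution, to accuracy $(\epsilon/D)^{O(1)}$ in time $(D\epsilon^{-1}\log N)^{O(1)}$ for the matrices below.

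**Lemma 4.2** Given vectors $z_j\in\mathbb R^k$ whose Gram matrix $X$ has trace $N$, one can find a feasible solution of $(P^*)$ for $H$ of value at least $\Phi(X)-\epsilon$ in time $N(kD\epsilon^{-1}\log N)^{O(1)}$.

*Proof.* Label each vertex good or bad so that good vertices have $\mathrm{err}_i\le\theta$ and bad ones have $\mathrm{err}_i\ge\theta/2$. Let $\hat z_j=z_j/\|z_j\|$, or any unit vector if $z_j=0$. Let $o_1,\ldots,o_N$ be new orthonormal directions, stored implicitly. First set

$$v_j=(\hat z_j+\sqrt\epsilon\,o_j)/\sqrt{1+\epsilon}.$$

Then overwrite $v_j$ by $o_j$ whenever $j$ lies in the star of a bad vertex.

The star of a bad vertex now has the identity as its Gram matrix, which is feasible. On the star of a good vertex $i$, the diagonal of $X$ is within θ of 1, so normalization changes each entry by at most θ. The Gram matrix of the $\hat z_j$ on $S_i$ is therefore $Y+\Delta$, where $Y\in\mathcal K_i$, the diagonal of Δ vanishes, and $\sum_{j<l}|\Delta_{jl}|\le\epsilon$.

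The matrix $I+\Delta/\epsilon$ belongs to $\mathcal K_i$, because it lists the second moments of the density $1+\epsilon^{-1}\sum_{j<l}\Delta_{jl}y_jy_l$ on $\{-1,1\}^{S_i}$. Before overwriting, the Gram matrix of the $v_j$ is a convex combination of $Y$ and $I+\Delta/\epsilon$, so it is feasible. Overwriting $v_j$ amounts to averaging the pseudo-expectation over the sign of $y_j$, which preserves feasibility.

It remains to bound the loss in value. If neither end of an edge $jl$ is overwritten, then $|v_j\cdot v_l-X_{jl}|\le2\epsilon$. There are at most $2D(D+1)\theta^{-1}\sum_i\mathrm{err}_i$ other edges, and on each of them the difference is $|X_{jl}|\le1+\mathrm{err}_j$. The total loss is at most $\epsilon+\frac QN\sum_i\mathrm{err}_i$. ∎

**Lemma 4.3** In time $N(D\epsilon^{-1}\log N)^{O(1)}$ one can find vectors of dimension $(D\epsilon^{-1}\log N)^{O(1)}$ whose Gram matrix $X$ has trace $N$ and, with probability at least $1-\epsilon$, satisfies $\Phi(X)\ge\mathrm{opt}(H)-5\epsilon$.

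*Proof.* Write $A\bullet X=\operatorname{Tr}(AX)$, and let $X^*=yy^T$ for a maximum cut $y$ of $H$. By duality, $\mathrm{err}_i(\hat X)$ is the maximum of

$$A\bullet\hat X[S_i]-\max_{Y\in\mathcal K_i}A\bullet Y$$

over symmetric $A$ with entries in $[-1,1]$. Given $\hat X$, find matrices $A_i$ that come within $\epsilon/Q$ of these maxima. Define the symmetric matrix $\nabla=\nabla(\hat X)$ by

$$\nabla\bullet X=-\frac N{2M}\sum_{jl\in E(H)}X_{jl}-Q\sum_iA_i\bullet X[S_i].$$

Since $X^*[S_i]\in\mathcal K_i$,

$$\mathrm{opt}(H)-\Phi(\hat X)\le\tfrac1N\nabla\bullet(X^*-\hat X)+\epsilon.\tag{8}$$

The matrix ∇ is supported on pairs at distance at most 2 in $H$. Each of its rows has $\ell_1$ norm at most $\Lambda=2Q(D+1)^2$.

We use the following regret bound [2]. Suppose that $\tau\ge\ln N$ and that $\nabla_1,\ldots,\nabla_\tau$ are symmetric with norm at most Λ. Put $\Psi_t=\Lambda^{-1}\sqrt{\ln N/\tau}\,\sum_{s<t}\nabla_s$ and $X_t=Ne^{\Psi_t}/\operatorname{Tr}e^{\Psi_t}$. Then every positive semidefinite $X^*$ of trace $N$ satisfies

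$$\frac1{\tau N}\sum_{t=1}^\tau\nabla_t\bullet(X^*-X_t)\le2\Lambda\sqrt{\ln N/\tau}.$$

We take $\tau=\lceil\Lambda^2\epsilon^{-2}\ln N\rceil$, so the right-hand side is at most $2\epsilon$.

As in [2], we only sketch $X_t$. Let $\zeta=\epsilon/\Lambda$. Multiply $e^{\Psi_t/2}$ by a fresh normal matrix with $O(\zeta^{-2}\log(N\tau/\epsilon))$ columns, and scale the product so that the Gram matrix $\hat X_t$ of its rows has trace $N$. The matrix $\Psi_t$ has at most $(D+1)^2$ non-zero entries per row and norm at most $\sqrt{\tau\ln N}$. So $O(\sqrt{\tau\ln N}+\log(1/\zeta))$ terms of the Taylor series give every row of $e^{\Psi_t/2}$ with relative error $\zeta/100$, and the product can be computed in the stated time. By the Johnson–Lindenstrauss lemma, with probability at least $1-\epsilon/\tau$,

$$|(\hat X_t-X_t)_{jl}|\le\zeta\big((X_t)_{jj}+(X_t)_{ll}\big)\qquad\text{for all }j,l.$$

Set $\nabla_t=\nabla(\hat X_t)$. The last display gives $|\nabla_t\bullet(\hat X_t-X_t)|\le2\epsilon N$. Averaging (8) over $t$ and using concavity, we find that $X=\frac1\tau\sum_t\hat X_t$ has $\Phi(X)\ge\mathrm{opt}(H)-5\epsilon$. Vectors for $X$ are obtained by concatenating the sketches and dividing by $\sqrt\tau$. ∎

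*Proof of Theorem 1.1.* Let $\gamma\le1-\alpha$ be the margin of Theorem 2.1 for graphs with at most $2n$ vertices, and put $\epsilon=\gamma/44$. Sample $H$, and return an arbitrary cut if its degree bound fails. Otherwise apply Lemmas 4.3 and 4.2, round as in Section 1, and transfer the cut to $G$.

With probability at least $1-3\epsilon$, Lemmas 4.1 and 4.3 both succeed, and the solution being rounded has value at least $\mathrm{opt}(G)-7\epsilon$. The final cut therefore has expected value at least

$$(\alpha+\gamma)\,\mathrm{opt}(G)-11\epsilon\ge(\alpha+\gamma/2)\,\mathrm{opt}(G),$$

because $\mathrm{opt}(G)\ge\frac12$. Both $D$ and $1/\epsilon$ are $2^{O(\sqrt{\log n})}$, which gives the running time. ∎

## 5 Quality of the Analysis

For constant δ and $q=1$, Theorem 2.6 gives $\lambda\ge2^{-O(\sqrt{\log n})}$. This order cannot be improved, as a graph from the short-code family [3] shows.

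The vertices are the $k\times k$ matrices over $\mathbb F_2$, so $n=2^{k^2}$. Two are adjacent if their difference has rank one, and μ is uniform on edges. To a matrix $A$ assign the unit vector

$$v_A=2^{-k}\big((-1)^{x^TAx'}\big)_{x,x'\in\mathbb F_2^k},\qquad\text{so that}\qquad v_A\cdot v_{A'}=2^{-\operatorname{rank}(A-A')}.$$

Let $\Pi_i$ project onto $v_i$. Then every edge satisfies (5) with $\delta=\frac14$. For neighbors $j,l$ of $i$, the product $r_{ij}\cdot r_{il}$ is $\frac34$ if $j=l$, is $\frac14$ if $j$ and $l$ are adjacent, and is 0 otherwise. There are $(2^k-1)^2$ neighbors, each adjacent to $2(2^k-2)$ of the others. Summing a row of their Gram matrix shows that (4) holds with

$$\lambda=1/(2^k-1)\le2^{1-\sqrt{\log n}}.$$

The inner products on edges here are $\frac12$, not $.689$. So the example limits Theorem 2.6 as stated, but it does not show that the margin for MAX CUT is optimal.

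## 6 Generalization to Longer Running Times

To prove Theorem 1.2 we make the vectors spread by conditioning. The conditioning argument is due to Barak, Raghavendra and Steurer [4] and Raghavendra and Tan [18]. Manurangsi and Trevisan [14] used conditioning in a similar way to obtain their trade-offs.

*Proof of Theorem 1.2.* Let $K'=cK^2$ for a large constant $c$. Put $k=\lceil n/K'\rceil$ and $q=\max(1,k/6)$. Let γ be the margin of Theorem 2.1 for this $q$. Since $2n/q\le12K'$, we have $\gamma\ge2^{-O(\sqrt{\log K})}$.

Maximize $Z=\frac12\sum_{i<j}w_{ij}(1-L(y_iy_j))$ over pseudo-expectations $L$ of degree $2k+4$ in all $n$ variables, with additive error at most $\gamma W_{tot}/48$. We may assume $Z\ge W_{tot}/2$, since the uniform distribution attains this value.

Let $\mathbf 1_\omega$ be the indicator polynomial of an assignment ω to some of the variables. It equals its own square. Hence $L$ induces a probability distribution on any $k+2$ variables. If ω fixes fewer than $k$ variables and $L(\mathbf 1_\omega)>0$, then

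$$L_\omega(f)=L(\mathbf 1_\omega f)/L(\mathbf 1_\omega)$$

is a pseudo-expectation of degree 4. Factoring its moment matrix on $1,y_1,\ldots,y_n$ gives unit vectors $v_0,v_1,\ldots,v_n$. The vectors $v_1,\ldots,v_n$ are feasible for $(P^*)$, with some value $Z_\omega$. Moreover, $v_i\cdot v_j-(v_0\cdot v_i)(v_0\cdot v_j)$ is the conditional covariance $\mathrm{Cov}_\omega(y_i,y_j)$.

The algorithm rounds the solution for every such ω and returns the best cut. Both the size of the semidefinite program and the number of assignments are $2^{O(n/\sqrt{K'})}n^{O(1)}$. For large $c$, the time is therefore $2^{n/K}n^{O(1)}$.

For the analysis, draw vertices independently from $\bar d$, and draw their values from $L$. Revealing $y_j$ lowers the expected conditional variance of $y_i$ by at least the square of their current covariance. The $\bar d$-average of the variances starts at no more than 1 and stays non-negative. So for some $t<k$, the random assignment ω to the first $t$ vertices satisfies

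$$E_\omega\sum_{i,j}\bar d_i\bar d_j\,\mathrm{Cov}_\omega(y_i,y_j)^2\le\frac1k.$$

By Markov's inequality, its vectors are $q$-spread for $\bar d$ with probability at least $\frac56$. Since $E[Z_\omega]=Z\ge W_{tot}/2$ and $Z_\omega\le W_{tot}$, we have $Z_\omega\ge W_{tot}/4$ with probability at least $\frac13$. Thus the second part of Theorem 2.1 applies with probability at least $\frac16$. In all other cases the rounding still gives expected weight at least $\alpha Z_\omega$.

The best cut is at least as heavy as the cut for this random ω. Its expected weight is therefore at least

$$\alpha Z+\frac{\gamma W_{tot}}{24}\ge\Big(\alpha+\frac\gamma{48}\Big)Z^*_{MC}.\qquad∎$$

Choosing $K=2^{(\log(1/\epsilon)/C)^2}$ gives the following form of the result.

**Corollary 6.1** There is a constant $c>0$ such that, for all sufficiently small $\epsilon>0$, MAX CUT with non-negative weights has a randomized algorithm with expected ratio α + ε and running time $2^{\epsilon^{c\log(1/\epsilon)}n}\,n^{O(1)}$.

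## 7 Concluding Remarks

Our results are asymptotic, and we have not tried to make the constant $C$ small. Two questions remain. The first is whether a margin of $1/(\log n)^{O(1)}$ is possible in polynomial time. By Section 5, it cannot come from improving Theorem 2.6 in its present generality. The second is whether some fixed ratio above α can be reached in time $2^{o(n)}$. Corollary 6.1 makes the exponent very small, but it is still linear in $n$.
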